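# Non-Convex Blind Calibration of Drifting Gains: One Algebraic Relation Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for blind calibration usually require the unknown gains to stay constant across snapshots, or to lie in a known linear subspace. We show that any non-trivial polynomial relation among the gains of small blocks of measurements is enough. This covers unknown low-rank drift, drift at unknown sensor-dependent rates, and switching between unknown levels. The polynomial itself may be unknown. For sub-Gaussian sensing vectors, a projected gradient descent recovers a signal in $\mathbb R^n$ from $O(n)$ measurements. It converges to the exact solution at a linear rate independent of all dimensions, even if a small constant fraction of the measurements is adversarially corrupted. No incoherence, conditioning or separation of the drift is assumed. For semialgebraic gain models the condition is also necessary: without such a relation, no sample size allows exact recovery.

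**Index Terms.** Blind calibration, gain drift, non-convex optimisation, sample complexity, algebraic models.

## I. Introduction

A computational sensor can be calibrated without training signals by observing one scene through several random masks. This takes time, during which the illumination may flicker, the array may warm up and pixels may switch state. We therefore let every measurement have its own gain. With $m$ sensors and $p$ snapshots, the model is

$$y_{i,l}=d_{i,l}\big(\langle a_{i,l},x\rangle+e_{i,l}\big),\qquad i\in[m],\ l\in[p].\tag{1}$$

The sensing vectors $a_{i,l}\in\mathbb R^n$ are known and random. The signal $x\neq0$ and the gains $d_{i,l}\ne0$ are unknown and fixed in advance. The errors $e_{i,l}$ model noise and outliers, and may depend on the sensing vectors. The amplitude of $x$ can be absorbed in the gains, so we take $\|x\|=1$.

Cambareri and Jacques [1] studied the error-free stationary case $d_{i,l}=d_i$. They proved that projected gradient descent on the least-squares misfit converges if the gains deviate from their mean by a relative amount $\rho<1/9$ and $\sqrt m\,p\gtrsim(n+m)\log n$. The contraction factor in their bound is no better than $1-1/(32m)$. In [2] they reduced the sample size to $mp\gtrsim(n+m)\log^2(m(p+n))$, still for small $\rho$. Ling and Strohmer [3] allowed arbitrary non-zero stationary gains at a similar cost, by solving a linear system for the inverse gains.

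Results on blind deconvolution [4]–[6] apply to gains in a *known linear subspace*, with logarithmic and coherence factors. For non-linear models, the closest work we know is that of Johnston, Lovitz and Vijayaraghavan [7]. Their algebraic algorithm finds points of a variety planted in a generic subspace, provided the variety satisfies very many equations. After inversion of the gains, this framework includes rank-one drift with generic exact data.

Here we need only one equation per block of measurements, and it may be non-linear and singular. Theorem 1 improves the main theorem of [1] in four respects:

- Stationarity is replaced by an arbitrary polynomial relation, and the gains need not be close to one another.
- The sample size is $mp\gtrsim n$, which is the optimal order even for known gains.
- The convergence rate does not depend on $n$, $m$ or $p$.
- Recovery is stable under noise and remains exact under sparse adversarial errors.

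The first point is our main contribution, and we know of no earlier guarantee of this kind. It requires a new objective function and a mild non-degeneracy condition on the sensing vectors.

Our proof follows the scheme of initialisation and regularity used in [8], [1]. Shrinking the scale of a bounded penalty is the idea of graduated non-convexity [9]. Our penalty normalises a polynomial by all its derivatives, as in Hörmander's weight functions [10], and weights them in the manner of hypocoercivity [11].

Section II describes the method and Section III proves its convergence. Section IV applies it to several drift models and proves the converse.

## II. A Non-Convex Approach to Drifting Gains

### A. Problem Statement

We partition the measurements in advance into $N$ blocks of size $q\ge2$, so that $mp=qN$. Any leftover measurements are ignored. Let $B_j\in\mathbb R^{q\times n}$ contain the sensing vectors of block $j$, and let $y_j,d_j,e_j\in\mathbb R^q$ contain its measurements, gains and errors. Then

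$$y_j=d_j\circ(z_j+e_j),\qquad z_j:=B_jx.$$

The product $\circ$, and quotients, exponentials and logarithms of vectors, are entrywise. Norms are Euclidean or spectral. We make three assumptions.

**(A1)** The sensing vectors are i.i.d. copies of a vector $a$ with $\mathbb E\,aa^\top=I_n$ and sub-Gaussian norm at most $K$. For some $\beta\in(0,1]$,
$$\mathbb E\,\langle a,x\rangle^2\langle a,u\rangle^2\ge\beta\quad\text{for all unit }u .$$

**(A2)** The largest magnitude $d_\infty$ of the gains and their mean $\bar d$ satisfy $d_\infty\le\kappa\bar d$.

**(A3)** For every $j$ we are given a deterministic, non-zero, homogeneous polynomial $F_j$ of degree $s\ge1$ with $F_j(d_j)=0$.

The stationary model is the case $q=2$, $F_j(\gamma)=\gamma_1-\gamma_2$, and every $\rho<1$ is covered by $\kappa=2$. Section IV removes the requirements that the polynomial be known and homogeneous.

Assumption (A1) excludes very little. If $a$ has i.i.d. centred entries of unit variance and fourth moment $M_4$, the expectation equals
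$$1+2\langle x,u\rangle^2+(M_4-3)\textstyle\sum_ix_i^2u_i^2.$$
Since $\sum_i x_i^2u_i^2\le\|\frac12(xu^\top+ux^\top)\|_F^2=\frac12(1+\langle x,u\rangle^2)$, we may take $\beta=\min\{1,(M_4-1)/2\}$ for every $x$ when $M_4>1$. In the remaining case of symmetric $\pm1$ entries, we may take $\beta=1-2\|x\|_\infty^2$ if this is positive. A similar exception occurs in phase retrieval [12].

We measure the errors at scale $\sigma>0$ by the non-increasing function

$$\nu(\sigma):=\frac1{mp}\sum_{i,l}\min\{1,e_{i,l}^2/\sigma^2\}.$$

### B. Solution by Projected Gradient Descent

A trial signal $\xi$ implies the gains $y_j/(B_j\xi)$. In the absence of errors, these are the true gains multiplied by i.i.d. random factors. A penalty with positive Laplacian at the true gains detects this random spread on average, even if it has no minimum there. We now construct such a penalty.

Fix $\sigma\in(0,1]$ and a non-zero homogeneous polynomial $F$ of degree $s$. For $\gamma\in\mathbb R^q$ with non-zero entries, define the vector $J(\gamma)$, indexed by the multi-indices $b$ with $|b|\le s$, by

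$$J_b(\gamma):=\sigma^{|b|}\,\gamma^b\,\partial^bF(\gamma).$$

It is non-zero, because some derivative of order $s$ is a non-zero constant. Put
$$\lambda:=\frac1{24q},\qquad\lambda_k:=\lambda^{k(2s-k)}\quad(0\le k<s).$$
The penalty is

$$\varphi_\sigma(F;\gamma):=\Phi(J(\gamma)),\qquad \Phi(J):=\frac{\sum_{|b|<s}\lambda_{|b|}J_b^2}{\|J\|^2}.\tag{2}$$

For stationary gains it equals $(\gamma_1-\gamma_2)^2/\big((\gamma_1-\gamma_2)^2+\sigma^2\|\gamma\|^2\big)$.

Let $V_\sigma(F;\gamma)$ and $H_\sigma(F;\gamma)$ be the gradient and Hessian of $u\mapsto\varphi_\sigma(F;\gamma\circ\exp(\sigma u))$ at $u=0$. We set $V_\sigma=0$ if an entry of $\gamma$ is zero or undefined.

To avoid dividing by small numbers, put $\tau:=\sqrt\beta/4$ and

$$\chi(t):=\min\{1,(|t|/\tau-1)_+\},\qquad w(z):=\prod_{l=1}^q\chi(z_l),\qquad \omega(z):=\Big(\frac{w(z)}{z_l}\Big)_{l\in[q]},$$

with $\omega(z)=0$ when $w(z)=0$. Each entry of $\omega$ is a product of bounded Lipschitz functions, so $\omega$ is bounded and Lipschitz. Our search direction is

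$$G_\sigma(\xi):=-\frac\sigma N\sum_{j=1}^NB_j^\top\Big[\omega(B_j\xi)\circ V_\sigma\Big(F_j;\frac{y_j}{B_j\xi}\Big)\Big].\tag{3}$$

This is the gradient of $\frac{\sigma^2}N\sum_jw_j\,\varphi_\sigma(F_j;y_j/(B_j\xi))$, with the weights $w_j=w(B_j\xi)$ held fixed during differentiation.

> **Algorithm 1** (parameters $\theta_0,\sigma_0,\mu,\eta$).
>
> 1. Let $\tilde y$ be $y$ with its $\lfloor\theta_0mp\rfloor$ entries of largest magnitude set to zero.
> 2. Let $\xi_0$ be the unit vector in the direction of $\sum_{i,l}\tilde y_{i,l}\,a_{i,l}$.
> 3. For $k=0,1,\dots$, set $\sigma_k:=\sigma_0(1-\eta)^k$ and
> $$\xi_{k+1}:=\frac{\xi_k-\mu G_{\sigma_k}(\xi_k)}{\|\xi_k-\mu G_{\sigma_k}(\xi_k)\|}.$$
> 4. Where $y_{i,l}\ne0$, estimate the correction factor $1/d_{i,l}$ by $g^{(k)}_{i,l}:=\langle a_{i,l},\xi_k\rangle/y_{i,l}$.

The initial point is a trimmed version of the back-projection in [1]. For fixed $q$ and $s$, an iteration costs $O(mpn)$ operations.

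## III. Convergence and Recovery Guarantees

We first establish the curvature of the penalty and the required concentration bounds. We then show that $\xi_0$ is close to $x$, and that a regularity condition holds simultaneously at all scales. Convergence follows by induction.

Constants $C,c>0$, and those implied by $O(\cdot)$, depend only on $(K,\beta,\kappa,q,s)$. A statement holds *with high probability* (w.h.p.) if it holds with probability at least $1-C'e^{-c'mp}$ whenever $mp\ge C'n$. Here $C',c'$ may also depend on the accuracy parameters in the statement. We use two standard facts.

**(T1)** [13, Theorem 5.39]. A matrix with $k$ independent rows distributed as $a$ has norm at most $\sqrt k+C\sqrt n+t$, except with probability $2e^{-ct^2}$.

**(T2)** [13, Corollary 5.17 and Lemmas 5.2–5.4]. Let $Z_1,\dots,Z_k$ be independent random vectors in $\mathbb R^n$, or symmetric $n\times n$ matrices. Suppose $\langle Z_j,u\rangle$, respectively $u^\top Z_ju$, has sub-exponential norm at most $C$ for every unit $u$. Then, for $\delta\in(0,1)$, we have $\|\frac1k\sum_j(Z_j-\mathbb EZ_j)\|\le\delta$, except with probability $2\cdot9^ne^{-c\delta^2k}$.

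The key feature of our first lemma is that its constants depend neither on the coefficients of $F$ nor on the position of $\gamma$ in its zero set.

**Lemma 1 (Uniform Subharmonicity).** *Let $F,\gamma,\sigma$ be as in (2), and write $V=V_\sigma(F;\gamma)$, $H=H_\sigma(F;\gamma)$.*

1. *The derivatives of order at most three of $u\mapsto\varphi_\sigma(F;\gamma\circ\exp(\sigma u))$ are bounded by $C$ on $\mathbb R^q$.*
2. *For fixed $F,\gamma$, the entries of $V$ and $H$ are rational functions of $\sigma$ of degree at most $C$, without poles in $(0,1]$.*
3. *$\mathbf 1^\top V=0$ and $H\mathbf 1=0$.*
4. *There is $\sigma_*\in(0,1]$, depending only on $q,s$, such that $F(\gamma)=0$ and $\sigma\le\sigma_*$ imply $\operatorname{tr}H\ge c_0:=\lambda_{s-1}/2$.*

*Proof.* Let $\mathbf e_l$ be the $l$-th unit multi-index. Define $(S_lJ)_b:=J_{b+\mathbf e_l}$, with entries of order above $s$ equal to zero. Differentiating $J=J(\gamma\circ\exp(\sigma u))$ gives

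$$\partial_{u_l}J=L_lJ,\qquad L_l:=S_l+\sigma\operatorname{diag}\big((b_l)_b\big).$$

Every derivative in claim 1 is therefore a fixed polynomial in $(J,\sigma)$ divided by a power of $\|J\|^2$, and is homogeneous of degree zero in $J$. Compactness of the unit sphere gives claim 1. Claim 2 follows because $J(\gamma)$ is polynomial in $\sigma$. Claim 3 follows from $J(t\gamma)=t^sJ(\gamma)$.

For claim 4, note that
$$\operatorname{tr}H=\Psi(J,\sigma):=\sum_{l=1}^q\frac{d^2}{dt^2}\Phi(e^{tL_l}J)\Big|_{t=0}.$$
Regard $J$ and $\sigma$ as independent variables. On the unit sphere, $|\Psi(J,\sigma)-\Psi(J,0)|\le C\sigma$. Since $J_0=F(\gamma)$, it suffices to prove $\Psi(J,0)\ge\lambda_{s-1}$ for all unit $J$ with $J_0=0$.

Let $J^{(k)}$ be the part of $J$ with $|b|=k$, and let $\alpha_k:=\|J^{(k)}\|$. Thus $\alpha_0=0$ and $\alpha_k=0$ for $k>s$. Fix $l$ and put
$$P_k(t):=\|(e^{tS_l}J)^{(k)}\|^2,\qquad P:=\textstyle\sum_kP_k.$$
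The operator $S_l$ lowers the order by one and has norm at most one. Hence, at $t=0$,

$$|P_k'|\le2\alpha_k\alpha_{k+1},\qquad P_k''\ge2\|(S_lJ)^{(k)}\|^2-2\alpha_k\alpha_{k+2}.$$

Also $P=1$, $|P'|\le2$ and $|P''|\le4$, so $|(1/P)'|\le2$ and $(1/P)''\ge-4$. As $\sum_l\|(S_lJ)^{(k)}\|^2\ge\alpha_{k+1}^2$, the product rule yields

$$\Psi(J,0)\ge\sum_{k=0}^{s-1}\lambda_k\big[2\alpha_{k+1}^2-8q\,\alpha_k(\alpha_k+\alpha_{k+1}+\alpha_{k+2})\big].\tag{4}$$

Set $\pi_k:=\sqrt{\lambda_{k-1}}\,\alpha_k$ for $1\le k\le s$, and $\pi_{s+1}:=0$. Our weights satisfy

$$\lambda_k\le\lambda^2\lambda_{k-1}\quad(1\le k\le s-1),\qquad \lambda_k=\lambda\sqrt{\lambda_{k-1}\lambda_{k+1}}\quad(1\le k\le s-2).$$

The negative term of (4) vanishes for $k=0$. For $k\ge1$ its magnitude is at most $8q\lambda\,\pi_k(\pi_k+\pi_{k+1}+\pi_{k+2})$. By Cauchy–Schwarz,

$$\Psi(J,0)\ge(2-24q\lambda)\sum_{k=1}^s\pi_k^2=\sum_{k=1}^s\lambda_{k-1}\alpha_k^2\ge\lambda_{s-1}.\qquad\blacksquare$$

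**Lemma 2 (Energy Bounds).** *For every $\varepsilon>0$ there is $\theta(\varepsilon)\in(0,1)$ such that, w.h.p., for all $u\in\mathbb R^n$ and all index sets $I$ with $|I|\le\theta(\varepsilon)mp$,*

$$\frac1{mp}\sum_{i,l}\langle a_{i,l},u\rangle^2\le2\|u\|^2,\qquad \frac1{mp}\sum_{(i,l)\in I}\langle a_{i,l},u\rangle^2\le\varepsilon\|u\|^2.\tag{5}$$

*Proof.* The first bound follows from (T1). For the second, there are at most $(e/\theta)^{\theta mp}$ sets of size at most $\theta mp$. Apply (T1) to each with $t^2=C\theta\log(e/\theta)\,mp$. Except with probability $2e^{-\theta mp}$, all the corresponding submatrices have squared norm $O(n+\theta\log(e/\theta)\,mp)$. This is at most $\varepsilon mp$ when $\theta$ and $n/(mp)$ are small enough. ∎

By duality, the first bound in (5) gives, for arbitrary reals $v_{i,l}$,

$$\Big\|\frac1{mp}\sum_{i,l}v_{i,l}a_{i,l}\Big\|^2\le\frac2{mp}\sum_{i,l}v_{i,l}^2.\tag{6}$$

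Write $V_j:=V_\sigma(F_j;d_j)$ and $H_j:=H_\sigma(F_j;d_j)$, which are deterministic. Let
$$Q_j:=w(z_j)\operatorname{diag}(z_j)^{-1}H_j\operatorname{diag}(z_j)^{-1},$$
with $Q_j=0$ if $w(z_j)=0$. Then $\|Q_j\|\le C$. Define

$$\mathcal V_\sigma:=\frac1N\sum_jB_j^\top(\omega(z_j)\circ V_j),\qquad \mathcal H_\sigma:=\frac1N\sum_jB_j^\top Q_jB_j .$$

**Lemma 3 (Concentration at All Scales).** *There is a constant $c_2>0$ with the following property. For every $\delta>0$, w.h.p.,*

$$\|\mathcal V_\sigma\|\le\delta,\qquad h^\top\mathcal H_\sigma h\ge c_2\|h\|^2$$

*for all $\sigma\in(0,\sigma_*]$ and all $h=\xi-x$ with $\|\xi\|=1$ and $\|h\|\le1$.*

*Proof.* *Expectations.* The rows of a block are i.i.d. and $w$ is symmetric. Hence the expectation of the $l$-th row of $B_j$ multiplied by $\omega_l(z_j)$ does not depend on $l$. Since $\mathbf 1^\top V_j=0$, we get $\mathbb E\mathcal V_\sigma=0$.

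Let $Z:=\langle a,x\rangle$ and let $u$ be a unit vector. For $T\ge1$, split the expectation in (A1) over $|Z|<2\tau$, $|Z|>T$ and the remaining range. This gives

$$\beta\le4\tau^2+T^{-2}\,\mathbb E\,Z^4\langle a,u\rangle^2+T^4\,\mathbb E\big[\chi(Z)\langle a,u\rangle^2/Z^2\big].$$

The first term is $\beta/4$. By sub-Gaussianity, the second is at most $\beta/4$ for a large constant $T$. With $c_1:=\beta/(2T^4)$ we obtain

$$\mathbb E\big[\chi(Z)\langle a,u\rangle^2/Z^2\big]\ge c_1\|u\|^2\quad\text{for all }u\in\mathbb R^n.\tag{7}$$

Taking $u=x$ shows that $\bar\chi:=\mathbb E\chi(Z)\ge c_1$.

Put $Y:=\langle a,h\rangle/Z$ where $Z\ne0$, and $Y:=0$ otherwise. The off-diagonal entries of $H_j$ sum to $-\operatorname{tr}H_j$, because $H_j\mathbf 1=0$. Independence of the rows therefore gives

$$\begin{aligned}\mathbb E\,h^\top B_j^\top Q_jB_jh&=\Big(\bar\chi^{\,q-1}\,\mathbb E[\chi(Z)Y^2]-\bar\chi^{\,q-2}\,(\mathbb E[\chi(Z)Y])^2\Big)\operatorname{tr}H_j\\&=\bar\chi^{\,q-1}\,\min_{t\in\mathbb R}\mathbb E[\chi(Z)(Y-t)^2]\;\operatorname{tr}H_j .\end{aligned}$$

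Now $Y-t=\langle a,h-tx\rangle/Z$ where $Z\ne0$. Since $\langle h,x\rangle=-\|h\|^2/2$, we have $\min_t\|h-tx\|^2\ge\frac34\|h\|^2$. By (7) and Lemma 1,

$$h^\top(\mathbb E\mathcal H_\sigma)h\ge\tfrac32c_2\|h\|^2,\qquad c_2:=c_0c_1^q/2 .$$

*Deviations.* We may assume $\delta\le\min\{1,c_2/2\}$. The vectors $\omega(z_j)\circ V_j$ and the matrices $Q_j$ are bounded. For fixed $\sigma$, (T2) therefore shows that $\mathcal V_\sigma$ and $\mathcal H_\sigma$ are within $\delta/2$ of their expectations, except with probability $4\cdot9^ne^{-c\delta^2N}$.

*Uniformity in $\sigma$.* Fix $\delta'\in(0,1)$. By Lemma 1, each non-constant entry of $V_j$ or $H_j$ takes values in $\delta'\mathbb Z$ at only $O(1/\delta')$ values of $\sigma$. Thus $(0,\sigma_*]$ has a deterministic partition into $O(N/\delta')$ intervals and points, on each of which every entry varies by at most $\delta'$.

By (5) and (6), $\mathcal V_\sigma$ and $\mathcal H_\sigma$ vary by at most $C\delta'$ on each part. Choose $C\delta'\le\delta/2$ and apply the preceding estimate at one point of each part. The total failure probability is $O(N/\delta')\,9^ne^{-c\delta^2N}$, in addition to that of (5). This proves the claim. ∎

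We next turn to the initial point. This is the only place where (A2) is used.

**Proposition 1 (Accuracy of the Initial Point).** *For every $R_0\in(0,1]$ there are $\theta_0,\nu_0>0$ such that, w.h.p., $\|\xi_0-x\|\le R_0$ for all errors with $\nu(1)\le\nu_0$.*

*Proof.* Write $z_{i,l}:=\langle a_{i,l},x\rangle$ and fix $\varepsilon\in(0,1)$. By (T2), w.h.p.,

$$\Big\|\frac1{mp}\sum_{i,l}d_{i,l}z_{i,l}a_{i,l}-\bar d\,x\Big\|\le\varepsilon d_\infty .$$

Let $\theta_0:=\theta(\varepsilon)/2$, $T:=2/\sqrt{\theta_0}$ and $\nu_0\le\theta_0/2$. At most $\nu_0mp$ indices have $|e_{i,l}|>1$. By (5), at most $\theta_0mp/2$ have $|z_{i,l}|>T$. Every other index has $|y_{i,l}|\le(T+1)d_\infty$. Hence, after trimming, $|\tilde y_{i,l}|\le(T+1)d_\infty$ for all indices.

Put $v_{i,l}:=(\tilde y_{i,l}-d_{i,l}z_{i,l})/d_\infty$. Then $|v_{i,l}|$ is at most

- $|z_{i,l}|$ on trimmed indices;
- $|z_{i,l}|+T+1$ on untrimmed indices with $|e_{i,l}|>1$;
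- $|e_{i,l}|\le1$ on all other indices.

The first two classes contain at most $\theta(\varepsilon)mp$ indices. By (5),
$$\frac1{mp}\sum_{i,l} v_{i,l}^2\le2\varepsilon+\big(2(T+1)^2+1\big)\nu_0.$$

Choose $\varepsilon$, and then $\nu_0$, small enough. By (6) and (A2), the vector $(mp\,\bar d)^{-1}\sum\tilde y_{i,l}a_{i,l}$ is then within $R_0/2$ of $x$. Normalisation at most doubles this distance. ∎

**Proposition 2 (Regularity at All Scales).** *There are constants $L\ge c_2$, $M\ge1$, $\sigma_0\in(0,\sigma_*]$ and $\nu_1>0$ such that the following holds w.h.p. For all $\sigma\in(0,\sigma_0]$, all errors with $\nu(\sigma)\le\nu_1$, and all unit $\xi$ with $\|\xi-x\|\le R:=\sigma/M$,*

$$\langle G_\sigma(\xi),\xi-x\rangle\ge c_2\big(\|\xi-x\|^2-R^2/4\big),\qquad\|G_\sigma(\xi)\|\le LR.\tag{8}$$

*Proof.* We work on the events of Lemmas 2 and 3, with $\varepsilon$ and $\delta$ chosen below. Put $h:=\xi-x$, $t_j:=B_jh$ and $\zeta_j:=\min\{1,\|e_j\|/\sigma\}$. Define the remainder $r_j$ by

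$$\omega(z_j+t_j)\circ V_\sigma\Big(F_j;\frac{y_j}{z_j+t_j}\Big)=\omega(z_j)\circ V_j-\frac{Q_jt_j}\sigma+r_j.\tag{9}$$

We claim that

$$\|r_j\|\le C\Big(\zeta_j+\|t_j\|+\frac{\|t_j\|}\sigma\min\Big\{1,\frac{\|t_j\|}\sigma\Big\}\Big).\tag{10}$$

Boundedness of $\omega$, $V_\sigma$ and $Q_j$ gives $\|r_j\|\le C(1+\|t_j\|/\sigma)$. This implies (10) if $\max\{\|t_j\|,\|e_j\|\}\ge\tau\sigma/4$.

Suppose instead that both norms are below $\tau\sigma/4$. Replacing $\omega(z_j+t_j)$ by $\omega(z_j)$ in (9) costs $O(\|t_j\|)$, which settles the case $w(z_j)=0$. Otherwise every entry of $z_j$ has magnitude at least $\tau$. Then $y_j/(z_j+t_j)=d_j\circ\exp(\sigma u)$, where

$$\sigma u=\log\Big(1+\frac{e_j}{z_j}\Big)-\log\Big(1+\frac{t_j}{z_j}\Big)=-\frac{t_j}{z_j}+O(\|e_j\|+\|t_j\|^2).$$

By Lemma 1 and Taylor's theorem,
$$V_\sigma(F_j;d_j\circ\exp(\sigma u))=V_j+H_ju+O(\|u\|^2).$$
Since $\omega(z_j)\circ H_j(t_j/z_j)=Q_jt_j$ and $\|u\|^2=O(\zeta_j+\|t_j\|^2/\sigma^2)$, the claim follows.

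Substituting (9) in (3) gives

$$G_\sigma(\xi)=\mathcal H_\sigma h-\sigma\mathcal V_\sigma-\frac\sigma N\sum_jB_j^\top r_j.\tag{11}$$

By (5) and the definition of $\nu$,
$$\frac1N\sum_j\|t_j\|^2\le2qR^2,\qquad\frac1N\sum_j\zeta_j^2\le q\nu_1.$$
In particular, at most $2qN/M$ blocks have $\|t_j\|>\sqrt M R=\sigma/\sqrt M$. If $2q/M\le\theta(\varepsilon)$, the second bound in (5) applies to those blocks, and so

$$\frac1N\sum_j\|t_j\|^2\min\{1,\|t_j\|/\sigma\}\le\big(2qM^{-1/2}+q\varepsilon\big)R^2.$$

Take the inner product of (11) with $h$. Lemma 3, (10), Cauchy–Schwarz and $\sigma=MR$ yield

$$\langle G_\sigma(\xi),h\rangle\ge c_2\|h\|^2-C\big(\varepsilon+M^{-1/2}+\sigma_0+M\delta+M\sqrt{\nu_1}\big)R^2,$$

where $C$ does not depend on the parameters in brackets. Choose $\varepsilon$ and $\sigma_0$ small, then $M$ large, and finally $\delta$ and $\nu_1$ small. We can make the subtracted term at most $c_2R^2/4$, with $M\delta\le1$ and $M\sqrt{\nu_1}\le1$. This proves the first inequality.

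For the second, (5) gives $\|\mathcal H_\sigma\|\le C$, and (10) gives $\|r_j\|\le C(\zeta_j+\|t_j\|/\sigma)$. By (6) and (11),
$$\|G_\sigma(\xi)\|\le C(1+M\delta+M\sqrt{\nu_1})R\le LR.\qquad\blacksquare$$

We can now state the main result.

**Theorem 1 (Exact Recovery with Drifting Gains).** *Assume (A1)–(A3). There are parameters $\theta_0,\sigma_0,\mu>0$ and $\eta\in(0,1)$, and constants $C,c>0$, depending only on $(K,\beta,\kappa,q,s)$, with the following property. If*
$$mp\ge Cn,$$
*then, with probability at least $1-Ce^{-c\,mp}$, Algorithm 1 satisfies*

$$\|\xi_k-x\|\le\sigma_k=\sigma_0(1-\eta)^k\tag{12}$$

*for all errors $e$ and all $k\ge0$ such that $\nu(\sigma_k)\le c$. In particular:*

1. *If at most $c\,mp$ errors are non-zero, then (12) holds for every $k$, whatever their positions and values. Moreover,*
$$\frac1{mp}\sum\langle a_{i,l},x\rangle^2\big(d_{i,l}\,g^{(k)}_{i,l}-1\big)^2\le2\sigma_k^2,$$
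*where the sum runs over the non-zero, error-free measurements. The signal and the gains of all these measurements are thus recovered exactly in the limit.*

2. *Suppose $\sum e_{i,l}^2\le mp\,\bar e^{\,2}$ after removal of at most $c\,mp/2$ terms, where $0<\bar e\le\sigma_0\sqrt{c/2}$. Stopping at the last $k$ with $\sigma_k\ge\sqrt{2/c}\,\bar e$ gives $\|\xi_k-x\|\le C\bar e$.*

*Proof.* Take the constants of Proposition 2, and apply Proposition 1 with $R_0=\sigma_0/M$. Let $c\le\min\{\nu_0,\nu_1\}$, and define

$$\mu:=\frac{c_2}{2L^2},\qquad 1-\eta:=\sqrt{1-\mu c_2},\qquad R_k:=\sigma_k/M.$$

If $\nu(\sigma_k)\le c$, the same bound holds at every larger scale, including $1$. We show by induction that $\|\xi_k-x\|\le R_k$ for all such $k$. Proposition 1 gives the case $k=0$.

For the inductive step, put $\xi':=\xi_k-\mu G_{\sigma_k}(\xi_k)$. By (8) and $2\mu c_2\le1$,

$$\begin{aligned}\|\xi'-x\|^2&\le(1-2\mu c_2)\|\xi_k-x\|^2+\big(\tfrac12\mu c_2+\mu^2L^2\big)R_k^2\\&\le(1-\mu c_2)R_k^2=R_{k+1}^2.\end{aligned}$$

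Since $\mathbf 1^\top V_\sigma=0$, formula (3) gives $\langle G_\sigma(\xi),\xi\rangle=0$. Hence $\|\xi'\|\ge1$, and $\xi_{k+1}$ is the projection of $\xi'$ on the unit ball. This projection does not increase the distance to $x$, which proves (12).

In case 1, $\nu(\sigma)\le c$ for every $\sigma$. Each term of the displayed sum equals $\langle a_{i,l},\xi_k-x\rangle^2$, so the bound follows from (5). In case 2, use $\nu(\sigma)\le c/2+\bar e^{\,2}/\sigma^2$. ∎

For standard Gaussian sensing vectors and positive gains, (A2) can be dropped, so the gains may have any dynamic range. It suffices to take $\tilde y_{i,l}:=\operatorname{sign}(y_{i,l})$, as in one-bit sensing [14].

Indeed, by (T2), the average of $\operatorname{sign}(z_{i,l})a_{i,l}$ concentrates around $\sqrt{2/\pi}\,x$. For $t\in(0,1)$, the signs of $y_{i,l}$ and $z_{i,l}$ can differ only if $|z_{i,l}|\le t$ or $|e_{i,l}|\ge t$. By Hoeffding's inequality, w.h.p. this concerns a fraction at most $2t+\nu_0/t^2$ of the indices. Choosing $t$ and then $\nu_0$ small, and using (6), we recover Proposition 1.

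## IV. Drift Models and Sharpness

In this section we assume (A1), and we take the gains in $[1-\rho,1+\rho]$ up to a common factor, for a fixed $\rho\in(0,1)$. Then (A2) holds on every subset of the measurements.

### A. A Necessary and Sufficient Condition

**Proposition 3 (Impossibility).** *Let $n\ge2$ and $e=0$, and let $\mathcal U\subset\mathbb R^{m\times p}$ be a non-empty open set of gain matrices. For almost every pair of a unit signal $x$ and a gain matrix in $\mathcal U$, any given measurable estimator $\hat x$ satisfies $\mathbb P(\hat x=\pm x)=0$.*

*Proof.* Fix the sensing vectors and ignore those equal to zero. The set $\{(x,y):\hat x(y)=\pm x\}$ is null, because each $y$ corresponds to at most two points of the sphere. So, for almost every $x$, the set of data $y$ on which the estimator succeeds is null.

For almost every $x$, the map from gains to measurements is an invertible diagonal map. Hence the set of successful gains is also null. Integrating over the sensing vectors and applying Fubini's theorem concludes the proof. ∎

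Recall that a set is *semialgebraic* if it is defined by a finite Boolean combination of polynomial equations and inequalities.

**Corollary 1 (Dichotomy).** *Let $n\ge2$. Split the measurements into groups of size $q_0$, and suppose that the gains of each group may be any point of a non-empty semialgebraic set $\mathcal G\subset[1-\rho,1+\rho]^{q_0}$.*

1. *If $\mathcal G$ has non-empty interior, exact recovery is impossible at every sample size, in the sense of Proposition 3.*
2. *Otherwise, a non-zero polynomial of some degree $s_0$ vanishes on $\mathcal G$, and the conclusions of Theorem 1 hold once $mp\ge Cn$. The algorithm and the constants depend on $\mathcal G$ only through $q_0$, $s_0$ and $\rho$.*

*Proof.* Part 1 follows from Proposition 3. For part 2, let $P$ be the product of the non-zero polynomials in a description of $\mathcal G$. Membership of $\mathcal G$ is locally constant where $P\ne0$. As $\mathcal G$ has no interior, $P$ vanishes on it.

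We use the monomial embedding familiar from generalised principal component analysis [15]. Let $s_0:=\deg P$ and $D:=\binom{q_0+s_0}{s_0}$. Merge $D$ groups into one block, and set

$$F(\gamma^{(1)},\dots,\gamma^{(D)}):=\det\big[(\gamma^{(i)})^b\big]_{i\in[D],\ |b|\le s_0}.$$

This polynomial is homogeneous of degree $\sum_{|b|\le s_0}|b|$. It is non-zero because distinct monomials are linearly independent functions. It vanishes on $\mathcal G^D$, since there the coefficient vector of $P$ lies in the kernel of the matrix. Thus (A3) holds with a polynomial that depends only on $q_0$ and $s_0$. ∎

In particular, the law that the gains obey need not be known. A bound on its degree is enough.

### B. The Exact Number of Snapshots for Four Models

Table I lists four models, with $r$ a fixed integer.

**Table I. Gain models and their relations.**

| Model | Block | Polynomial $F$ | Condition |
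|---|---|---|---|
| Stationary gains | $2$ snapshots of one sensor | $\gamma_1-\gamma_2$ | $p\ge2$ |
| The gain matrix has rank at most $r$ | $(r+1)\times(r+1)$ tile | $\det(\gamma_{i,l})$ | $\min\{m,p\}\ge r+1$ |
| Each sensor's gain obeys its own unknown linear recurrence of order $r$ | $2r+1$ consecutive snapshots of one sensor | $\det(\gamma_{k+l-1})_{k,l\in[r+1]}$ | $p\ge2r+1$ |
| Each sensor switches arbitrarily among its own $r$ unknown levels | $r+1$ snapshots of one sensor | $\prod_{k<l}(\gamma_k-\gamma_l)$ | $p\ge r+1$ |

The second model describes sensors with unknown sensitivities to $r$ unknown environmental factors. The third includes polynomial trends, exponential decays at unknown rates and oscillations at unknown frequencies.

When the condition in the last column holds, disjoint blocks cover at least a quarter of the measurements. Theorem 1 then gives exact recovery from $mp\ge Cn$ measurements. Neither $C$ nor the convergence rate depends on the singular values or singular vectors of the gain matrix, or on the separation between the rates or the levels.

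When the condition fails, the model contains an open set of gain matrices, so exact recovery is impossible by Proposition 3. In the first, second and fourth models, there is then no constraint at all. In the third, every sequence of length $2r$ with an invertible leading $r\times r$ Hankel matrix obeys a recurrence of order $r$, and shorter sequences are obtained by truncation. All four conditions are therefore exact.

## V. Conclusion

Blind calibration does not need stationary gains. One polynomial relation per block allows exact recovery from $O(n)$ measurements, by a descent method with a dimension-free linear rate. Among semialgebraic block models, these are precisely the cases in which exact recovery is possible.

The result has limitations. The gains must be fixed independently of the sensing vectors. Our constants deteriorate rapidly with the block size and the degree, so the sample size is order-optimal for each fixed model only. We have not tested the method numerically. Two natural open questions are whether rank-$r$ drift can be handled with $O(n+r(m+p))$ measurements uniformly in $r$, and whether the lower bound in (A1) can be removed.
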